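\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{Moment Matching with Hermite Chaos:\\ Sharp Degree Bounds in Fixed and Unrestricted Latent Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching the high-order moments of an output distribution is a standard reason for using a polynomial chaos expansion (PCE), and it is a design goal of PCE-Net. We ask what total degree a PCE in $m$ independent standard Gaussian variables needs in order to match exactly the first $K$ moments of every density on $[-1,1]$ that lies between fixed bounds $a$ and $b$, where $0<a<1/2<b$. We prove that, as $K\to\infty$, this degree (a) has order $K^{1+2/m}$ for each fixed $m$; (b) has order $K\log^3K$ for all $m\ge\log K$; and (c) can be $O(K\log^3K)$ only if $m$ is at least a constant times $\log K$. Thus, in the worst case over this class, an expansion of degree $\ell$ matches on the order of $\ell^{m/(m+2)}$ moments in fixed dimension, although it has on the order of $\ell^m$ coefficients. No latent dimension raises this order above $\ell/\log^3\ell$.
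\end{abstract}

\noindent\textbf{MSC codes:} 41A10, 41A17, 44A60, 60G15, 65C99

\section{Introduction}
Uncertainty quantification often replaces an expensive system by a polynomial in a few random variables. Such polynomial chaos expansions are cheap to sample, and their moments can be computed from their coefficients. PCE-Net, due to Fink Shustin et al.~\cite{pcenet}, brings this approach to high-dimensional data. A variational autoencoder supplies an $m$-dimensional latent variable with a standard Gaussian prior, and a Hermite expansion of degree $\ell$ maps it to the output. A kernel regularizer encourages the moments of the expansion to agree with those of the data.

The justification in \cite[Section 3]{pcenet} appeals to a bound of order $1/K$ on the distance between distributions on an interval that share $K$ moments. It leaves open which values of $K$ are attainable. The expansion has $\binom{\ell+m}{m}$ coefficients and each moment imposes one equation, so one might expect $K$ to grow like $\ell^m$. One might also hope to compensate for a low degree by enlarging the latent space.

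In this paper, we show that both expectations fail and find the correct rates. Let $Z$ be a standard Gaussian vector in $\R^m$. A real polynomial $P$ \emph{matches $K$ moments} of a density $p$ on $[-1,1]$ if
\[
\E P(Z)^j=\int_{-1}^1y^jp(y)\,dy,\qquad j=1,\dots,K.
\]
The left side is the moment under the latent prior that is considered in \cite{pcenet}. We take the worst case over densities with fixed positive lower and upper bounds. The necessary and sufficient degree then has order $K^3$ for one latent variable, $K^2$ for two, and $K^{1+2/m}$ for any fixed $m$. The benefit of further variables ends when $m$ has order $\log K$, at degree of order $K\log^3K$. The lower bounds allow arbitrary coefficients, so no change of loss function or optimizer can avoid them.

\paragraph{Outline} Section~\ref{sec:pre} collects the classical tools and discusses earlier work. Section~\ref{sec:main} states the results and explains the rates. Appendix~\ref{app:low} proves the lower bounds, and Appendix~\ref{app:up} gives the matching constructions.

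\section{Preliminaries}\label{sec:pre}
We fix notation, state the known results that the proofs use, and then compare our work with the literature.

\paragraph{Notation} The standard Gaussian measure on $\R^m$ is $\gamma_m$, and $\|\cdot\|_r$ is the norm of $L^r(\gamma_m)$. The density and distribution function of $\gamma_1$ are $\varphi$ and $\Phi$. For a univariate polynomial we put $\|q\|_*=\int_{-1}^1|q|$. The length of a set $J\subset\R$ is $|J|$. Logarithms are natural. The positive constants $c,C$ may change between occurrences. Unless stated otherwise, they and the $o(1)$ terms (as $K\to\infty$) depend only on the density bounds $a,b$, and not on $m$.

\subsection{Hermite Chaos}
A Hermite PCE of degree $\ell$ is an arbitrary polynomial $P$ of total degree at most $\ell$. Let $\mathcal L=-\Delta+x\cdot\nabla$. Expanding in Hermite polynomials gives
\begin{equation}\label{eq:herm}
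\|\nabla P\|_2^2\le\ell\|P\|_2^2,\qquad \|\nabla^2P\|_2^2\le\|\mathcal LP\|_2^2\le\ell\|\nabla P\|_2^2,
\end{equation}
where the Hessian carries the Hilbert--Schmidt norm. The orthonormal univariate Hermite polynomials are bounded in absolute value by $e^{t^2/4}$ \cite{indritz}. Freud's inequality (see \cite[Eq.~(2)]{ei}) states that, for univariate $q$ and with an absolute constant,
\begin{equation}\label{eq:freud}
\|q'\|_r\le C\sqrt{\deg q/r}\;\|q\|_r,\qquad r\ge2 .
\end{equation}

\subsection{Classical Polynomial Inequalities}
Let $q$ be a real univariate polynomial of degree at most $d$, where $d\ge1$. The constants below are absolute. See \cite{be,dt} for (P1)--(P3) and \cite{lb} for (P4).
\begin{itemize}
\item[(P1)] \emph{Remez.} If $J$ is an interval and $E\subset J$ has positive length, then $\sup_J|q|\le(4|J|/|E|)^d\sup_E|q|$.
\item[(P2)] \emph{Logarithmic derivative.} For $s>0$, $|\{t\in\R:|q'(t)|>s|q(t)|\}|\le Cd/s$.
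\item[(P3)] \emph{Bernstein, Markov and Nikolskii.} We have $\int_{-1}^1|q'(y)|\sqrt{1-y^2}\,dy\le Cd\|q\|_*$, $\|q'\|_*\le Cd^2\|q\|_*$, and $\sup_{[-1,1]}|q|\le Cd^2\|q\|_*$. The absolute values of the coefficients of $q$ sum to at most $C^d\|q\|_*$.
\item[(P4)] \emph{Chebyshev--Markov--Stieltjes.} If a probability measure on $\R$ shares its first $2d$ moments with a density $p$, then the two distribution functions differ at $y$ by at most $\int q^2p$, for every such $q$ with $q(y)=1$.
\end{itemize}

\subsection{Related Prior Work}
Fleishman~\cite{fleishman} and Headrick~\cite{headrick} match four and six moments with cubic and quintic polynomials of one Gaussian variable, when the resulting equations are solvable. Deshpande and Bhattacharya~\cite{db} constrain a PCE to reproduce two moments exactly. Field and Grigoriu~\cite{fg} observe that higher moments of truncated expansions can be inaccurate, and Sagiv~\cite{sagiv} bounds Wasserstein errors of surrogates. These works do not determine how the degree must grow with $K$.

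The best earlier obstruction that we know comes from Gaussian Bernstein--Markov inequalities \cite{ei,kosov,cclz}. Chen, Chewi, Lu and Zhang \cite[Theorem 1.2]{cclz} prove \eqref{eq:freud} for the full gradient in every dimension. With the Poincar\'e inequality, this gives $\ell\ge cK$ for our targets. We go beyond that consequence in three respects: (a) a superlinear lower bound that holds in all dimensions; (b) the larger power $K^{1+2/m}$ in fixed dimension; and (c) constructions that attain both bounds.

Several ingredients are borrowed. The stochastic process in Lemma~\ref{lem:lines} comes from proofs of Gaussian isoperimetry and noise stability by Barthe and Maurey~\cite{bm} and Eldan~\cite{eldan}. Obtaining dimension-free estimates from the univariate Remez inequality follows the spirit of \cite{cw,nsv}. The regularized integration by parts is as in \cite{np}, and Lemma~\ref{lem:basic}(ii) adapts Kosov's use of powers of a polynomial \cite{kosov}. The constructions use random ball partitions \cite{ccggp}, the idea behind Whitney's function with an interval of critical values \cite{whitney}, and a topological correction step of the kind used for designs \cite{brv,kane}.

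\section{The Degree Needed for Moment Matching}\label{sec:main}

\noindent{\bf Assumption 1.} Numbers $0<a<1/2<b$ are fixed. The targets form the class $\mathcal D$ of probability densities $p$ on $[-1,1]$ with $a\le p\le b$.

\begin{remark}
Some restriction is necessary. Matching four moments of the uniform law on $\{-1,1\}$ would give $\E(P^2-1)^2=0$ and $\E P=0$, which no polynomial satisfies. The bounds $a,b$ may be arbitrarily close to $1/2$.
\end{remark}

Let $\ell^\star(K,m)$ be the least $\ell$ such that, for every $p\in\mathcal D$, some polynomial on $\R^m$ of degree at most $\ell$ matches $K$ moments of $p$. This quantity is nondecreasing in $K$ and nonincreasing in $m$.

\begin{theorem}\label{thm:free}
Under Assumption 1, there are $c,C,K_0>0$, depending only on $a,b$, such that for $K\ge K_0$,
\begin{align*}
\ell^\star(K,m)&\ge c\,K^{1+1/(20m)}\log^3K&&\text{for every }m\ge1,\\
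\ell^\star(K,m)&\le C\,K\log^3K&&\text{for every }m\ge\log K.
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:fixed}
Under Assumption 1, for $K\ge K_0$ and every $m\ge1$,
\[
\frac cm\,K^{1+2/m}\le\ell^\star(K,m)\le C_m\,K^{1+2/m},
\]
where $c,K_0$ depend only on $a,b$, and $C_m$ depends also on $m$.
\end{theorem}

\begin{remark}
For even $K$, one explicit target gives both lower bounds in every dimension:
\begin{equation}\label{eq:target}
p_K(y)=\tfrac12+\delta\sin(\omega y),\qquad \omega=\pi\lfloor K/20\rfloor,\qquad\delta=\min\{\tfrac12-a,\;b-\tfrac12\}.
\end{equation}
\end{remark}

\paragraph{Origin of the Rates} Here is an informal guide to the proofs. A bounded $K$th moment makes a polynomial of degree $\ell$ behave like a function of bandwidth $\tau=\sqrt{\ell/K}$. To reproduce the oscillation in \eqref{eq:target}, it must be almost flat on a set of constant probability, while its values remain spread out. In fixed dimension this needs about $K$ flat cells of side $1/\tau$, so $\tau^m\gtrsim K$. In high dimension, passing from one nearly flat region to another takes a distance of about $(\log K)/\tau$. Gaussian isoperimetry leaves a distance of only about $1/\sqrt{\log K}$ between polynomially many such regions. Hence $\tau\gtrsim\log^{3/2}K$.

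\paragraph{Consequences for PCE-Net} The following statements concern exact matching for all targets in $\mathcal D$.
\begin{itemize}
\item For fixed $m$, the number of moments that degree $\ell$ can match has order $\ell^{m/(m+2)}$.
\item For every $m$ this number is $O(\ell/\log^3\ell)$, and that order is attained when $m\ge\log\ell$.
\item Degree $O(K\log^3K)$ requires $K^{1/(20m)}=O(1)$. The least latent dimension that achieves the optimal order of degree therefore has order $\log K$.
\end{itemize}

\section{Conclusions}
We found the order of the degree that a Hermite PCE needs to match $K$ moments of every density in $\mathcal D$, both for fixed $m$ and for $m\ge\log K$. These are worst-case statements about representation. The constructions use a fixed-point theorem and do not provide a training algorithm. We have not determined the exact order when $m\to\infty$ with $m=o(\log K)$, or the order for a single smooth target such as the uniform density.

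\appendix
\section{Lower Bounds}\label{app:low}
By monotonicity we may assume that $K$ is even. Throughout this appendix $K$ is large, $P$ is a polynomial on $\R^m$ of degree at most $\ell$ that matches $K$ moments of $p_K$, and $\tau=\sqrt{\ell/K}$.

\subsection{Three Lemmas}

\begin{lemma}\label{lem:basic}
(i) $\|P\|_K\le1$ and $\E\sin(\omega P)=\delta+o(1)$. (ii) $\|\nabla P\|_2\le C\tau$. (iii) $\Pr(P\in I)\le b|I|+C/K$ for every interval $I$.
\end{lemma}
\begin{proof}
(i) The $K$th moment of $p_K$ is at most one. The Taylor polynomial of $\sin(\omega y)$ of degree $K-1$ has error at most $(\omega y)^K/K!\le2^{-K}y^K$ on all of $\R$. Since $\int\sin(\omega y)p_K(y)\,dy=\delta$, we get $|\E\sin(\omega P)-\delta|\le2^{1-K}$.

(ii) Let $T_j,U_j$ be the Chebyshev polynomials, so that $T_j'=jU_{j-1}$, and let $k=K/2$. For $1\le j\le k$, moment matching gives $\E T_j(P)^2\le1$. Applying \eqref{eq:herm} to $T_j(P)$ yields $\E[U_{j-1}(P)^2|\nabla P|^2]\le\ell/j$. Moreover $U_{k-1}^2+U_{k-2}^2\ge1/2$ on $\R$. For $|y|\le1$ this follows from $U_{k-1}^2-2yU_{k-1}U_{k-2}+U_{k-2}^2=1$, and for $|y|>1$ both terms are at least one. Add the bounds for $j=k$ and $j=k-1$.

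(iii) Since $T_{2j}=2T_j^2-1$, we have $\max(|T_j|,|T_{2j}|)\ge1/2$ on $\R$. Hence $\Sigma:=\sum_{j=0}^kT_j(y)^2\ge cK$. The polynomial $q=\Sigma^{-1}\sum_{j=0}^kT_j(y)T_j$ has $q(y)=1$, and Chebyshev orthogonality gives $\int q^2p_K\le\pi b/\Sigma$. Apply (P4).
\end{proof}

\begin{lemma}\label{lem:der}
Suppose $\ell\le K^3$ and $1\le n\le\log K$. If a polynomial $R$ on $\R^n$ has degree at most $\ell$ and $\|R\|_K\le2$, then $|\partial_v^jR(x)|\le C(C\tau)^j$ for all $j\ge0$, $|v|\le1$ and $|x|^2\le K$.
\end{lemma}
\begin{proof}
Rotation invariance, Fubini's theorem and \eqref{eq:freud} give $\|\partial_v^jR\|_K\le2(C\tau)^j$. The Hermite expansion of $(\partial_v^jR)^{K/2}$ has at most $(K\ell)^n$ terms. By Cauchy--Schwarz,
\[
|\partial_v^jR(x)|^K\le(K\ell)^ne^{|x|^2/2}\|\partial_v^jR\|_K^K .
\]
Take $K$th roots.
\end{proof}

The next lemma provides random lines along which a set can be left as quickly as a half-space of the same measure.

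\begin{lemma}\label{lem:lines}
Let $E\subset\R^m$ be a Borel set with $\gamma_m(E)=1-\Phi(\beta)$, where $\beta\in\R$. There are jointly distributed $Z\sim\gamma_m$, $W\sim\gamma_1$ and $V\in\R^m$ with $|V|\le1$ such that:
\begin{itemize}
\item[(i)] $\{Z\in E\}=\{W>\beta\}$ almost surely;
\item[(ii)] for each $\lambda\in\R$, the vector $Z+\lambda V$ has law $\gamma_m$ under $d\Pr_\lambda=e^{-\lambda W-\lambda^2/2}\,d\Pr$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $B_t$ be a Brownian motion in $\R^m$ and $Z=B_1$. For $t<1$ the function $u(t,x)=\Pr(Z\in E\mid B_t=x)$ is smooth, with values in $(0,1)$. Put $N_t=\Phi^{-1}(u(t,B_t))$, so that $N_0=-\beta$. Since $\Phi(N_t)$ is a martingale, It\^o's formula gives
\[
dN_t=\xi_t\cdot dB_t+\tfrac12N_t|\xi_t|^2dt
\]
for a continuous adapted process $\xi$ on $[0,1)$. Let $R_t=\exp(-\frac12\int_0^t|\xi_s|^2ds)$ and $v_t=R_t\xi_t$. Then $d(R_tN_t)=v_t\cdot dB_t$ and $\int_0^t|v_s|^2ds=1-R_t^2\le1$. Thus $W=\int_0^1v_t\cdot dB_t$ exists, and $R_tN_t\to W-\beta$ as $t\to1$.

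By martingale convergence, $N_t\to+\infty$ on $\{Z\in E\}$ and $N_t\to-\infty$ otherwise. This forces $R_t\to0$, so $\int_0^1|v_t|^2dt=1$ and $W$ is standard normal. The sign of the limit gives (i). Put $V=\int_0^1v_t\,dt$. Then $|V|\le1$, and (ii) is Girsanov's theorem.
\end{proof}

\subsection{The Lower Bound in Theorem~\ref{thm:free}}
We may assume $\ell\le K^{21/20}\log^3K$, since otherwise the bound holds.

\paragraph{Step 1: a flat set of constant measure.} Put $G=|\nabla P|^2+K^{-2/5}$. Gaussian integration by parts gives
\[
\E\Big[\sin(\omega P)\frac{|\nabla P|^2}{G}\Big]
=-\frac1\omega\,\E\Big[\cos(\omega P)\Big(\frac{\mathcal LP}{G}+\frac{2\langle\nabla^2P\,\nabla P,\nabla P\rangle}{G^2}\Big)\Big].
\]
By \eqref{eq:herm} and Lemma~\ref{lem:basic}(ii), the absolute value is at most $3K^{2/5}\|\mathcal LP\|_2/\omega\le C\ell K^{-11/10}=o(1)$. Lemma~\ref{lem:basic}(i) now gives $\E[K^{-2/5}/G]\ge\delta-o(1)$. The integrand is at most one, and it is at most $K^{-1/15}$ where $|\nabla P|>K^{-1/6}$. Also $\Pr(|P|>2)\le2^{-K}$. Therefore
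\[
S=\{|\nabla P|\le K^{-1/6},\ |P|\le2\}\quad\text{satisfies}\quad\gamma_m(S)\ge3\delta/4 .
\]

\paragraph{Step 2: localization.} We choose $\gamma'=\mathcal N(x_0,\sigma^2I)$ with
\[
\gamma'(S)\ge\delta/2,\qquad d\gamma'/d\gamma_m\le K^{1/20},\qquad\sigma^{-2}\ge cK^{1/(20m)}.
\]
If $m>(\delta/80)\log K$, take $\gamma'=\gamma_m$. Otherwise let $\sigma=K^{-1/(40m)}$. The measure $\gamma_m$ is the average of $\mathcal N(\sqrt{1-\sigma^2}\,z,\sigma^2I)$ over $z\sim\gamma_m$. By Markov's inequality, some $z$ with $|z|^2\le4m/\delta$ gives a component $\gamma'$ with $\gamma'(S)\ge\delta/2$. Its density with respect to $\gamma_m$ is
\[
\sigma^{-m}\exp\Big(\frac{|z|^2}2-\frac{|z-\sqrt{1-\sigma^2}\,x|^2}{2\sigma^2}\Big)\le K^{1/40}e^{2m/\delta}\le K^{1/20}.
\]

Cover $[-2,2]$ by at most $5K^{1/12}$ consecutive intervals $I$ of length $K^{-1/12}$. Let $3I$ be the open concentric interval of triple length, and put
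\[
A=S\cap\{P\in I\},\qquad A'=\{P\in3I\},\qquad w=\gamma'(A').
\]
Summed over $I$, the values $\gamma'(A)$ total at least $\delta/2$, and the values $w+K^{-1/12}$ total at most $8$. Fix $I$ with $\gamma'(A)\ge(\delta/16)(w+K^{-1/12})$. Since $A\subset A'$, this and Lemma~\ref{lem:basic}(iii) give $cK^{-1/12}\le w\le CK^{-1/30}$. Hence $\beta=\Phi^{-1}(1-w)$ lies between $c\sqrt{\log K}$ and $C\sqrt{\log K}$.

\paragraph{Step 3: restriction to random lines.} Apply Lemma~\ref{lem:lines} to $\{z:x_0+\sigma z\in A'\}$, and set
\[
x(\lambda)=x_0+\sigma(Z+\lambda V),\qquad q(\lambda)=P(x(\lambda)).
\]
Under $\Pr_\lambda$ we have $x(\lambda)\sim\gamma'$ and $W\sim\mathcal N(-\lambda,1)$. We claim that removing probability at most $1/K$ from $\{|W|\le3\beta\}$ leaves an event $\mathcal G$ on which
\begin{equation}\label{eq:line}
|q^{(j)}(\lambda)|\le C(C\sigma\tau)^j,\qquad j\ge0,\quad0\le\lambda\le1 .
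\end{equation}
If $\sigma<1$, then $m\le\log K$. Remove $\{|Z|^2>K/2\}$ and apply Lemma~\ref{lem:der} to $P$.

If $\sigma=1$, then $\E[q(\lambda)^Ke^{-\lambda W-\lambda^2/2}]\le1$ for every real $\lambda$. Use $\lambda W\le(\lambda^2+W^2)/2$ and integrate against $\gamma_1(d\lambda)$ to obtain
\[
\E\big[e^{-W^2/2}\,\|q(\cdot/\sqrt3)\|_K^K\big]\le\sqrt3 .
\]
By Markov's inequality, after removing probability at most $1/K$ we have $\|q(\cdot/\sqrt3)\|_K^K\le\sqrt3Ke^{9\beta^2/2}\le2^K$. Lemma~\ref{lem:der} with $n=1$ gives \eqref{eq:line}.

\paragraph{Step 4: a line with a short transition.} Let $L=2\log(64/\delta)$ and $\rho=L/\beta\le1$. On $\{|W|\le3\beta\}$, the density $d\Pr_\lambda/d\Pr$ lies in $[e^{-4L},e^{4L}]$ for $0\le\lambda\le\rho$. For $\rho/2\le\lambda\le\rho$,
\begin{align*}
\Pr_\lambda(x(0)\in A')&=1-\Phi(\beta+\lambda)\le e^{-\lambda\beta}w\le\delta w/64,\\
\Pr_\lambda(\mathcal G^c)&\le2(1-\Phi(2\beta))+e^{4L}/K=o(w).
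\end{align*}
Put $\mathcal G'=\mathcal G\cap\{x(0)\notin A'\}$. Since $\gamma'(A)\ge\delta w/16$, we get $\Pr_\lambda(\mathcal G',\,x(\lambda)\in A)\ge\delta w/32$ for these $\lambda$.

Let $\Lambda\subset\Lambda'$ be the sets of $\lambda\in[0,\rho]$ with $x(\lambda)\in A$ and with $x(\lambda)\in A'$, respectively. Integrating in $\lambda$ gives
\[
\E[\ind_{\mathcal G'}|\Lambda|]\ge e^{-4L}\rho\delta w/64,\qquad\E[\ind_{\mathcal G'}|\Lambda'|]\le e^{4L}\rho w .
\]
With $M=128e^{8L}/\delta$, some outcome in $\mathcal G'$ therefore has $|\Lambda|>|\Lambda'|/M$. Fix this outcome and a component interval $J$ of $\Lambda'$ with $|\Lambda\cap J|>|J|/M$. Since $0\notin\Lambda'$, the value of $q$ at the left endpoint of $J$ lies outside $3I$. On $\Lambda$ the values of $q$ lie in $I$. As $|J|\le1$, we conclude that
\[
\sup_J|q'|\ge K^{-1/12},\qquad\text{whereas}\qquad\sup_\Lambda|q'|\le K^{-1/6}.
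\]

\paragraph{Step 5: the Remez inequality.} Let $d=\lfloor\log K/(24\log(4M))\rfloor$, so that $(4M)^d\le K^{1/24}$. By \eqref{eq:line} and $\tau\le K$, the Taylor polynomial of $q'$ at $0$ of degree $d-1$ has error at most $\varepsilon=CK(C\sigma\tau\rho/d)^d$ on $[0,\rho]$. Applying (P1) to it gives
\[
K^{-1/12}\le K^{1/24}(K^{-1/6}+\varepsilon)+\varepsilon .
\]
For large $K$ this forces $\varepsilon\ge K^{-1/6}$. Since $d\ge c\log K$, taking $d$th roots gives $\sigma\tau\rho\ge c\log K$, and hence $\sigma\tau\ge c\log^{3/2}K$. Therefore
\[
\ell=K\tau^2\ge c\sigma^{-2}K\log^3K\ge cK^{1+1/(20m)}\log^3K.\tag*{\qed}
\]

\subsection{The Lower Bound in Theorem~\ref{thm:fixed}}
We may assume $\ell\le K^3$. The preceding proof gives $\tau\ge c\log^{3/2}K$. We first show that there are constants $c_1,C_1$ with
\begin{equation}\label{eq:shift}
\Pr\big(|P(Z+h)-P(Z)|\le C_1/K\big)\ge\delta/2\qquad\text{whenever }|h|\le c_1/\tau .
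\end{equation}
Write $h=sv$ with $|v|=1$ and $s\ge0$. Decompose $Z=Z'+tv$ with $Z'\perp v$, and let $q(t)=P(Z'+tv)$. With probability at least $1-2^{-K}$ over $Z'$ we have $\|q\|_K\le2$. Fix such a $Z'$.

Let $\eta=\delta/10$ and choose $R$ with $\gamma_1(|t|>R)\le\eta$. Cover $[-R,R]$ by consecutive blocks of length $\lceil\log K\rceil/\tau=o(1)$ inside $[-R-1,R+1]$. By Lemma~\ref{lem:der}, on each block $q$ is within $K^{-2}$ of a Taylor polynomial $g$ of degree at most $d=\lceil C\log K\rceil$.

For an integer $M$, divide each block into cells of length $1/(M\tau)$. Call a cell \emph{regular} if $|g''|\le M\tau|g'|$ throughout it. By (P2), this inequality fails on a set of length at most $Cd/(M\tau)$ in each block, and that set consists of at most $2d$ intervals. Irregular cells therefore fill at most a fraction $C/M$ of each block. Fix $M$ so that their total length is at most $\eta$.

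On a regular cell, Gr\"onwall's inequality gives $\sup|g'|\le e\inf|g'|$. For a constant $B$, call a regular cell \emph{flat} if $\sup|g'|\le eB\tau/K$. On any other regular cell $J$ we have $|g'|\ge B\tau/K$, and integration by parts gives
\[
\Big|\int_J\sin(\omega g)\varphi\Big|\le\frac{2+|J|(1+M\tau)}{\omega\inf_J|g'|}\le\frac{CM}{B}|J| .
\]
Fix $B$ so that these bounds sum to at most $\eta$. Then the flat cells have Gaussian measure at least $\int\sin(\omega q)\,d\gamma_1-3\eta-o(1)$.

If $t$ and $t+s$ lie in the same flat cell, then $|q(t+s)-q(t)|\le C_1/K$. The points $t$ that the shift moves out of their cell have total length at most $(2R+2)Mc_1\le\eta$, for a suitable $c_1$. Averaging over $Z'$ and using Lemma~\ref{lem:basic}(i) proves \eqref{eq:shift}.

Now average \eqref{eq:shift} over $h$ uniform in the ball of radius $c_1/\tau\le1$. There is $x$ with $|x|^2\le4m/\delta$ such that $|P(x+h)-P(x)|\le C_1/K$ on at least a fraction $\delta/4$ of that ball. The ball contains a cube of side $2c_1/(\tau\sqrt m)$, and the Gaussian density at $x+h$ is at least $c^m$. By Lemma~\ref{lem:basic}(iii),
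\[
\frac\delta4\Big(\frac c{\tau\sqrt m}\Big)^m\le\Pr\big(|P(Z)-P(x)|\le C_1/K\big)\le\frac CK .
\]
Thus $\tau\ge cK^{1/m}/\sqrt m$, that is, $\ell\ge cK^{1+2/m}/m$. \qed

\section{Upper Bounds}\label{app:up}

\subsection{From Approximate to Exact Matching}
Let $\mathcal D'$ be the class of densities on $[-1,1]$ with values in $[a/2,2b]$. The quantile function $Q_p:[0,1]\to[-1,1]$ of $p\in\mathcal D'$ has slopes between $1/(2b)$ and $2/a$. Say that $f:\R^m\to[-1,1]$ has \emph{bandwidth} $\tau$ if its Fourier transform is supported in the ball of radius $\tau$. Bernstein's inequality then gives $|\partial_v^jf|\le\tau^j$ for unit vectors $v$.

\begin{lemma}\label{lem:exact}
Let $m\le K$ and $\tau\ge1$. Suppose there are functions $f_p$, $p\in\mathcal D'$, of bandwidth $\tau$, with $\sup|f_p-f_{p'}|\le\sup|Q_p-Q_{p'}|$ and
\begin{equation}\label{eq:approx}
\Big|\E q(f_p(Z))-\int qp\Big|\le\frac a4\|q\|_*\qquad\text{whenever }\deg q\le K .
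\end{equation}
Then $\ell^\star(K,m)\le C\tau^2K$.
\end{lemma}
\begin{proof}
Let $\ell=\lceil C_2\tau^2K\rceil$, and let $P_p$ be the Taylor polynomial of $f_p$ at $0$ of degree $\ell-1$. Then $|f_p(x)-P_p(x)|\le(\tau|x|)^\ell/\ell!$. Since $\|\,|Z|\,\|_r\le\sqrt{m+r}$, for large $C_2$ we have
\[
\|f_p-P_p\|_K\le\big(e\tau\sqrt{m+\ell K}/\ell\big)^\ell\le e^{-\ell}.
\]
The first $K$ moments of $f_p(Z)$ and $P_p(Z)$ thus differ by at most $2^Ke^{-\ell}$. Put $\Theta_p(q)=\E q(P_p(Z))-\int qp$. By \eqref{eq:approx} and the coefficient bound in (P3), enlarging $C_2$ gives $|\Theta_p(q)|\le(a/2)\|q\|_*$ for $\deg q\le K$. Also $\Theta_p(1)=0$.

Fix $p\in\mathcal D$. The set $\mathcal E=\{g\in L^\infty[-1,1]:|g|\le a/2,\ \int g=0\}$ is convex, and it is compact and metrizable in the weak* topology. Moreover $p+\mathcal E\subset\mathcal D'$. Define
\[
\Gamma(g)=\Big\{\tilde g\in\mathcal E:\int q\tilde g=-\Theta_{p+g}(q)\text{ whenever }\deg q\le K\Big\}.
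\]
This set is convex, and it is nonempty by the Hahn--Banach theorem. Weak* convergence of $g$ implies uniform convergence of $Q_{p+g}$, hence of $f_{p+g}$. Bernstein's inequality then gives convergence of the coefficients of $P_{p+g}$. So $\Gamma$ has a closed graph, and the Kakutani--Fan--Glicksberg theorem gives $g\in\Gamma(g)$. For this $g$ and every $q$ of degree at most $K$,
\[
\E q(P_{p+g}(Z))=\int q(p+g)+\Theta_{p+g}(q)=\int qp.\qedhere
\]
\end{proof}

\subsection{The Upper Bound in Theorem~\ref{thm:free}}
Let $n=\lfloor\frac12\log K\rfloor$, $\zeta=K^{-20}$ and $\eta=a/(48b)$. We use $n+1\le m$ variables $(x,t)\in\R^n\times\R$. The vector $x$ selects a value, and $t$ spreads out the mass that lies near cell boundaries.

\paragraph{The partition.} A ball of radius $R=c_0\sqrt n$ has Gaussian measure at most $(c_0\sqrt e)^n\le\zeta$, for a small absolute constant $c_0$. Let balls of radius $R$ arrive according to a Poisson process of centers and times on $\R^n\times[0,\infty)$. Assign each point to the first ball that covers it. Let $s=\eta R/(6n)$, and let $G_k$ be the set of $x$ for which the open ball $B(x,ks)$ lies in one cell.

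The first ball that meets $B(x,3s)$ contains it with probability $((R-3s)/(R+3s))^n\ge1-\eta$. By Fubini's theorem we can fix a countable partition with $\gamma_n(G_3)\ge1-\eta$ whose cells have Gaussian measure at most $\zeta$.

Choose $\sigma=cs/\sqrt n\le1$ so that $\Pr(\sigma|X|>s)\le\zeta$ for $X\sim\gamma_n$. Then $\sigma$ has order $1/n$. Put $\chi(x)=\Pr(x+\sigma X\in G_2)$, so that $\chi\ge1-\zeta$ on $G_3$.

\paragraph{The labels.} Give the cells independent uniform labels in $[0,1]$, and let $u(x)$ be the label of the cell of $x$. For $r,v\in[0,1]$ put
\[
H(r,v)=\int\ind\{\chi(x)\le r\}\big(\ind\{u(x)\le v\}-v\big)\,d\gamma_n(x).
\]
Over the labels, $H(r,v)$ has mean zero and variance at most $\sum_{\rm cells}\gamma_n({\rm cell})^2\le\zeta$. Fix labels with
\begin{equation}\label{eq:disc}
\int_0^1|H(1,v)|\,dv+\int_0^1\!\!\int_0^1|H(r,v)|\,dr\,dv\le2\sqrt\zeta .
\end{equation}

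\paragraph{The functions.} Let $g_p(x,t)=Q_p(u(x))$ for $x\in G_2$, and $g_p(x,t)=2\Phi(t)-1$ otherwise. Let $\psi$ be the square root of the density of $\mathcal N(0,\sigma^2I_{n+1})$. With the unitary Fourier transform, $|\hat\psi|^2$ is the density of $\mathcal N(0,(2\sigma)^{-2}I_{n+1})$.

Cut off $\hat\psi$ at radius $\tau/2=C\sqrt n/\sigma$ and renormalize. This gives a unit vector $\psi_0$ within $\zeta$ of $\psi$ in Lebesgue $L^2$, so the probability density $|\psi_0|^2$ is within $2\zeta$ of $\psi^2$ in $L^1$. The functions $f_p=g_p*|\psi_0|^2$ have bandwidth $\tau\le C\log^{3/2}K$ and the continuity property in Lemma~\ref{lem:exact}.

A point of $G_2$ within distance $s$ of $x$ lies in the cell of $x$. Hence, uniformly,
\[
f_p(x,t)=\chi(x)Q_p(u(x))+(1-\chi(x))\xi+O(\zeta),\qquad\xi=2\Phi\big(t/\sqrt{1+\sigma^2}\big)-1 .
\]
For Gaussian $t$, the variable $\xi$ has density at most $\sqrt{1+\sigma^2}/2\le1$.

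\paragraph{The moments.} Let $\deg q\le K$. For fixed $\xi$, put $F(r,v)=q(rQ_p(v)+(1-r)\xi)$. Two integrations by parts give
\[
\int\Big(F(\chi,u)-\int_0^1F(\chi,v)\,dv\Big)d\gamma_n=-\int_0^1\partial_vF(1,v)H(1,v)\,dv+\int_0^1\!\!\int_0^1(\partial_r\partial_vF)\,H\,dr\,dv .
\]
By (P3), $|q'|$ and $|q''|$ are at most $CK^6\|q\|_*$ on $[-1,1]$. With \eqref{eq:disc}, this gives
\[
\E q(f_p(Z))=\E q(Y)+O(K^{-4})\|q\|_*,\qquad Y=\chi Q_p(U)+(1-\chi)\xi,
\]
where $U$ is uniform on $[0,1]$ and independent of $(x,t)$. On $G_3$ we have $|Y-Q_p(U)|\le2\zeta$. For any other fixed $x$, one of $\chi$ and $1-\chi$ is at least $1/2$, so $Y$ has conditional density at most $4b$. Finally, $Q_p(U)$ has density $p\le2b$ and is independent of $x$. The error in \eqref{eq:approx} is therefore at most $(6b\eta+o(1))\|q\|_*\le(a/4)\|q\|_*$. Lemma~\ref{lem:exact} gives $\ell^\star(K,m)\le CK\log^3K$. \qed

\subsection{The Upper Bound in Theorem~\ref{thm:fixed}}
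In this subsection constants may depend on $m$, but not on the parameter $\varepsilon\in(0,1/2)$, which is chosen at the end. By monotonicity we may assume $K\ge m$. Put $\alpha=1/(4m)$ and $\tau=\varepsilon^{-1/m}$.

\paragraph{A blurred Cantor measure.} Let $\mu$ be the law of $(2^m-1)\sum_{k\ge1}d_k2^{-mk}$, where the digits $d_k\in\{0,1\}$ are independent and fair. Its support $\mathcal C\subset[0,1]$ contains $0$ and $1$. The measure is symmetric about $1/2$, and
\[
\mu([0,s])\le Cs^{4\alpha},\qquad\mu([z-s,z+s])\ge cs^{4\alpha}\qquad(z\in\mathcal C,\ 0<s\le1).
\]
Let $X_1,\dots,X_m$ be independent with law $\mu$, and let $w_i=2^{i-1}/(2^m-1)$. Then $U=\sum_iw_iX_i$ has independent uniform digits in base $2^m$, so it is uniform on $[0,1]$.

On $[0,1]$ define
\[
h(y)=\varepsilon\sqrt{y(1-y)+\varepsilon^2},\qquad r(y)=h(y)+\operatorname{dist}(y,\mathcal C).
\]
From $\varepsilon^2\le h\le y(1-y)+\varepsilon^2$ and $r\le3(y(1-y)+\varepsilon^2)$ we get
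\begin{equation}\label{eq:h}
|h'|\le\tfrac12,\qquad|h'|/h\le2/r,\qquad h(\tilde y)^2\le h(y)\big(h(y)+|y-\tilde y|\big).
\end{equation}
Let $k(z,y)=A(z)\,h(y)^{2\alpha}(h(y)+|y-z|)^{-1-2\alpha}$, where $A(z)$ makes $k(z,\cdot)$ a probability density on $[0,1]$. By \eqref{eq:h},
\begin{equation}\label{eq:k}
k(z,y)\le CA(z)\,h(z)^\alpha\big(h(z)+|y-z|\big)^{-1-\alpha},
\end{equation}
while $k(z,y)\ge cA(z)/h(z)$ for $|y-z|\le h(z)$. Integrating these bounds gives $c\le A(z)\le C$.

Given $X=(X_i)$, draw independent $Y_i$ with densities $k(X_i,\cdot)$. The $Y_i$ are independent with common density $\rho(y)=\int k(z,y)\,d\mu(z)$, and
\begin{equation}\label{eq:rho}
\rho\ge c\,h^{2\alpha}r^{2\alpha-1},\qquad|\rho'|\le C\rho/r\quad\text{a.e.}
\end{equation}
For the first bound, restrict $z$ to lie within $r(y)$ of the point of $\mathcal C$ nearest to $y$. The second holds for each $k(z,\cdot)$ with $z\in\mathcal C$, by \eqref{eq:h}.

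For $y\le1/2$ and $s=y+\varepsilon^2$, we have $h\le s$ on $[0,y]$. Summing over dyadic ranges of $z$ gives
\begin{equation}\label{eq:edge}
\int_0^y\rho\le\mu([0,2s])+Cs^{1+2\alpha}\int_{z>2s}z^{-1-2\alpha}d\mu(z)\le Cs^{4\alpha}\le C(h(y)/\varepsilon)^{8\alpha}.
\end{equation}

\paragraph{Transport from the Gaussian.} Let $F$ be the increasing map that sends $\gamma_1$ to $\rho$. Then $F'=\varphi/(\rho\circ F)$, and $Z=(F^{-1}(Y_i))_i$ has law $\gamma_m$. Write $y=F(x)$. By \eqref{eq:edge}, symmetry and $\varphi(x)\le C\sqrt{\Phi(-|x|)}$, we have $\varphi(x)\le C(h(y)/\varepsilon)^{4\alpha}$. Hence \eqref{eq:rho} gives
\begin{equation}\label{eq:F}
F'(x)\le C\tau\,h(y)^{2\alpha}r(y)^{1-2\alpha}\le C\tau\,r(y).
\end{equation}
Put $R(t)=r(y)+2|F(x+t)-y|$. By \eqref{eq:h}, $r(F(x+t))\le R(t)$ and $h(F(x+t))^2\le r(y)R(t)$. So \eqref{eq:F} gives $|R'|\le C\tau\,r(y)^\alpha R^{1-\alpha}$. Integrating,
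\begin{equation}\label{eq:growth}
|F(x+t)-F(x)|\le C\,r(y)\,(1+\tau|t|)^{4m}.
\end{equation}
By \eqref{eq:rho} and \eqref{eq:F}, $\log(\rho\circ F)$ is $C\tau$-Lipschitz. Also $\varphi(x+t)\ge c\varphi(x)$ when $tx\le0$ and $|t|\le1$. Thus
\begin{equation}\label{eq:slope}
F'(x+t)\ge cF'(x)\qquad\text{when }tx\le0,\ |t|\le1/\tau .
\end{equation}

\paragraph{The functions.} Let $t_1,\dots,t_m$ be independent with density proportional to $(\sin t/t)^{4m+2}$. This density has a compactly supported Fourier transform and a finite moment of order $4m$. Define
\[
f_p(x)=\E_t\,Q_p\Big(\sum_iw_iF(x_i+t_i/\tau)\Big).
\]
These functions have bandwidth $C\tau$ and the continuity property in Lemma~\ref{lem:exact}. Write $f=f_p(Z)$ and $f^*=Q_p(U)$. The latter has density $p$.

Let $D=\max_i|Y_i-X_i|$. Concavity of $y(1-y)$ gives $h(X_i)\le Ch(U)$, so $r(Y_i)\le C(h(U)+D)$. By \eqref{eq:growth},
\begin{equation}\label{eq:close}
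|f-f^*|\le C(h(U)+D).
\end{equation}
By \eqref{eq:slope} and the lower bound on the slopes of $Q_p$, we have $\partial_if_p(x)\ge cF'(x_i)$. So $f$, as a function of $(Y_1,\dots,Y_m)$, increases in each variable with slope at least $c$.

\paragraph{The moments.} Let $\deg q\le K$, let $N\ge1$ be an integer, and put $\mathcal A=\{D\le2^Nh(U)\}$. For $y\in[-1,1]$ write $v=Q_p^{-1}(y)$.

If $\mathcal A$ occurs and $y$ lies between $f$ and $f^*$, then \eqref{eq:close} gives $|U-v|\le C2^Nh(U)$. By \eqref{eq:h}, this implies $|U-v|\le C4^Nh(v)$, an event of probability at most $C4^N(\varepsilon\sqrt{1-y^2}+\varepsilon^2)$. Integrating against $|q'(y)|$ and using (P3),
\begin{equation}\label{eq:near}
\E\big[|q(f)-q(f^*)|\ind_{\mathcal A}\big]\le C4^N(\varepsilon K+\varepsilon^2K^2)\|q\|_* .
\end{equation}

On the complement we bound the two terms separately. By \eqref{eq:k}, $\Pr(\mathcal A^c\mid X)\le C2^{-N\alpha}$. Hence $\E[|q(f^*)|\ind_{\mathcal A^c}]\le C2^{-N\alpha}\|q\|_*$.

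For $j\ge N$ let $\mathcal A_j=\{2^jh(U)<D\le2^{j+1}h(U)\}$. On this event some $Y_i$ lies more than $2^jh(U)$ from $X_i$. There its conditional density is at most $C2^{-j\alpha}/(2^jh(U))$, by \eqref{eq:k}. Change variables from $Y_i$ to $f$, use the slope bound and \eqref{eq:close}, and sum over $i$. This gives
\begin{equation}\label{eq:far}
\E\big[|q(f)|\ind_{\mathcal A_j}\mid X\big]\le C2^{-j\alpha}\int_{-1}^1|q(y)|\,\frac{\ind\{|U-v|\le C2^jh(U)\}}{2^jh(U)}\,dy .
\end{equation}
To average over $U$, we use
\[
\int_0^1\frac{\ind\{|u-v|\le Sh(u)\}}{h(u)}\,du\le CS\qquad(S\ge1).
\]
Indeed, on the domain of integration $|h(u)^2-h(v)^2|\le\varepsilon^2|u-v|\le S\varepsilon^2h(u)$, so $|h(u)-h(v)|\le S\varepsilon^2$. If $h(v)\ge2S\varepsilon^2$, then $h(u)$ is within a factor two of $h(v)$, and the bound follows. Otherwise $u(1-u)\le9S^2\varepsilon^2$, and the bound follows from $h(u)\ge\varepsilon\sqrt{u(1-u)}$.

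Averaging \eqref{eq:far} and summing over $j\ge N$ gives $\E[|q(f)|\ind_{\mathcal A^c}]\le C2^{-N\alpha}\|q\|_*$. Together with \eqref{eq:near},
\[
\Big|\E q(f)-\int qp\Big|\le C\big(2^{-N\alpha}+4^N(\varepsilon K+\varepsilon^2K^2)\big)\|q\|_* .
\]
Choose first $N$ large and then $\varepsilon=c/K$, with $N$ and $c$ depending only on $m,a,b$. Then \eqref{eq:approx} holds, and the bandwidth is at most $CK^{1/m}$. Lemma~\ref{lem:exact} gives $\ell^\star(K,m)\le C_mK^{1+2/m}$. \qed

\end{document}
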